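# The Exact Boundary Between Changepoints and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short run of unusual observations may be a new segment or a chance cluster of outliers. Robust changepoint methods decide between these through a loss function and a penalty, and it has not been known how much power such robustness must cost. We show that, to first order, it need cost nothing. For any noise density with finite Fisher information and a finite moment of some positive order, we find the exact boundary, including its constant, for detecting many changes in location. A single formula, based on Rényi divergences, covers jumps that shrink, stay fixed or diverge. No procedure can cross this boundary, even if it knows the noise density. We then give one procedure, built on a bounded loss that is learnt from the data, which attains the boundary for every such density. Its probability of reporting a spurious change is controlled in finite samples under all IID noise. Under further regularity conditions we also determine how many similar observations are needed to establish an isolated segment, up to a factor tending to one and a single observation.

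## 1 Introduction

When data contain outliers, the main difficulty in detecting changes is deciding which departures from the current level are real. Fearnhead and Rigaill (2019) illustrate this with well-log, copy number and wireless data. They show that a penalised cost can resist arbitrarily large outliers only if its loss is bounded. They recommend the biweight loss, $\min\{(y-\theta)^2,K^2\}$, and prove that it is consistent for a fixed number of changes of fixed size when the penalty $\beta$ is a large multiple of $\log n$.

This robustness has a price. The fitted segments must have length at least about $\beta/K^2$, however large the jumps are, and power is lost on short segments. Increasing $K$ restores the power but removes the protection. Their paper ends by tying the choice of $K$ and $\beta$ to a basic question: at what point does a run of similar observations become a segment?

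For independent noise this question has an exact answer, which depends on the whole noise distribution. Small jumps are governed by its Fisher information, moderate jumps by its shape, and large jumps by its tails. Sharp constants for multiple changepoint detection are known for Gaussian noise (Jang and Walther, 2024). To our knowledge they have not been found for general noise, even when its distribution is known.

We find the boundary for a class of noise distributions that includes the Cauchy, and Gaussian noise with nearly arbitrary additive outliers. Our main result is that the boundary can be attained without knowing the distribution, by a procedure that remains valid under any IID noise. So the same procedure is first-order optimal for clean Gaussian data and for data with no mean. The method keeps the form of the biweight loss, a negative log-density that is truncated from above, but it learns the density from the data and searches over the truncation level.

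Section 2 gives the results and Section 3 the procedure. All proofs are in the Appendices.

## 2 Model Definition

We observe $Y_t=\mu_t+Z_t$ for $t=1,\ldots,n$, where the $Z_t$ are IID with unknown distribution $F$. A changepoint is a time $\tau$ with $\mu_\tau\ne\mu_{\tau+1}$. A procedure reports a collection of time intervals, and a reported interval is *spurious* if $\mu$ is constant on it.

A changepoint $\tau$ has *type* $(L_1,L_2,\Delta)$ if $\mu$ equals some level $a$ on $(\tau-L_1,\tau]$ and equals $b=a+\Delta$ on $(\tau,\tau+L_2]$. It is *found* if some reported interval contains $\tau$ and $\tau+1$ and lies inside $(\tau-L_1,\tau+L_2]$. The lengths $L_1$ and $L_2$ can be smaller than the actual segment lengths, so finding a changepoint also locates it. Throughout we write
$$L=\min(L_1,L_2),\qquad x=\log(n/L).$$

Our procedure has two inputs, a level $\alpha\in(0,1)$ and an upper bound $\bar k$ on the number of changepoints. The bound can be very crude. Validity needs no condition on the noise.

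**Theorem 2.1** *For every $n$, every $F$ and every signal with at most $\bar k$ changepoints, the procedure of Section 3 reports a spurious interval with probability at most $\alpha$.*

### 2.1 The Detection Boundary

For results on power we use the following condition.

**(A)** $F$ has an absolutely continuous density $f$ with $I=\int (f')^2/f<\infty$, and $\mathrm E|Z_1|^\kappa<\infty$ for some $\kappa>0$.

We do not need $f$ to be symmetric, unimodal or positive. For $0<\lambda<1$ define
$$A_\lambda(\delta)=\int f(z-\delta)^{1-\lambda}f(z)^\lambda\,dz,\qquad R_\lambda(\delta)=-\log A_\lambda(\delta).$$
Then $R_\lambda(\delta)/\lambda$ is the Rényi divergence of order $1-\lambda$ of the shifted noise from the original. The information that separates a changepoint from a constant level $\theta$ is
$$\Psi_\theta(\lambda)=L_1R_\lambda(a-\theta)+L_2R_\lambda(b-\theta).$$
If we want the probability of missing the changepoint to be below $e^{-v}$, the relevant signal-to-noise ratio is
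$$\rho=\inf_{\theta\in\mathbb R}\ \sup_{0<\lambda<1}\ \frac{\Psi_\theta(\lambda)}{\lambda x+(1-\lambda)v}.\tag{1}$$

In asymptotic statements $F$, $\alpha$ and $\epsilon\in(0,1)$ are fixed, and $n/L\to\infty$. Everything else may depend on $n$. In particular there is no restriction on $\Delta$.

**Theorem 2.2** *Assume (A), that $L\to\infty$ and that $\epsilon x\le v\le 2x$.*

*(i) Suppose $\rho\ge1+\epsilon$ and the signal has at most $\bar k\le n^{1-\epsilon}$ changepoints. Then the procedure of Section 3 fails to find a given changepoint of type $(L_1,L_2,\Delta)$ with probability $o(e^{-v})$.*

*(ii) Suppose $\rho\le1-\epsilon$ and $m=e^v$ is an integer with $4m(L_1+L_2)\le n$. Take any procedure, which may use $F$ and the type. There is a signal with at most $3m$ changepoints, and a set of at most $m$ of them of type $(L_1,L_2,\Delta)$, such that the probability of finding the whole set with no spurious interval tends to $0$.*

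Thus $\rho=1$, with $v=\log m$, is the minimax boundary for finding $m$ changepoints, and it is the same whether or not $F$ is known. Part (i) allows other changepoints to be too weak to detect. As it holds along all sequences, there is a constant $C=C(F,\alpha,\epsilon)$ such that the failure probability is at most $e^{-v}$ whenever $C\le L\le n/C$. So the minimum segment length does not grow with $n$.

**Corollary 2.3** *Suppose each changepoint $j$ has a type and a value $v_j$ satisfying the conditions of Theorem 2.2(i), uniformly in $j$. Suppose the ranges $(\tau-L_1,\tau+L_2]$ are disjoint and $\sum_je^{-v_j}\le1$. Then, with probability at least $1-\alpha-o(1)$, every changepoint is found and the largest number of disjoint reported intervals equals the number of changepoints.*

The choice $v_j=x_j$ always satisfies the condition on the sum. For jumps bounded away from zero, the corollary gives consistency with location errors of order $\log n$. It allows up to $n^{1-\epsilon}$ changes and segments whose lengths are themselves of order $\log n$.

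### 2.2 How Many Observations Make a Segment?

For a single segment the boundary is simpler. Let $D(\delta)=\int f(z)\log\{f(z)/f(z+\delta)\}\,dz$ be the Kullback–Leibler divergence for a shift of $\delta$.

**(B)** $f>0$, $D$ is finite and continuous, and $D(\delta)\sim I\delta^2/2$ as $\delta\to0$. As $|\delta|\to\infty$, $-\log f(\delta+z)\sim D(\delta)$ uniformly for $z$ in bounded sets.

**Theorem 2.4** *Assume (A) and (B). Consider a segment of length $L_2=L\ge3$ that follows a jump of $\Delta$ from a constant stretch of length $L_1$, where $\sqrt{nL}\le L_1\le n/2$.*

*(i) If $(L-1)D(\Delta)\ge(1+\epsilon)\log(n/L)$ and the signal has at most $\bar k\le n^{1/4}$ changepoints, then the procedure of Section 3 finds this jump with probability tending to $1$.*

*(ii) If $LD(\Delta)\le(1-\epsilon)\log(n/L)$, then no test can distinguish a constant signal from the same signal with one such segment, even if $F$ is known. That is, its worst-case power over the position of the segment is at most its size plus $o(1)$.*

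So the number of similar observations that we need is $\log(n/L)/D(\Delta)$. To first order, ignorance of both $F$ and $\Delta$ costs at most one more. A biweight loss with fixed $K$ and $\beta$ of order $\log n$ needs of order $\log n$ observations to fit a segment. This is larger by an unbounded factor when $|\Delta|\to\infty$.

### 2.3 Alternative Robust Changepoint Methods

For Gaussian noise, the boundary for a single segment is given by Arias-Castro et al. (2005) and Chan and Walther (2013). Verzelen et al. (2023) treat multiple changepoints up to constants, and Jang and Walther (2024) obtain the sharp constant. The procedures of Jang and Walther (2024) and Davis and Walther (2026) also have distribution-free versions based on ranks, but their optimality theory is for Gaussian noise.

The closest result for unknown noise is due to Arias-Castro et al. (2018). They show that a permutation scan matches the oracle scan for one interval, of length much greater than $\log^3n$, in a natural exponential family. There the sum is the right statistic whatever the base distribution, and only its calibration is unknown. For a shift of non-Gaussian noise the statistic itself has to be learnt.

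Methods based on medians, quantiles or signs (Cai et al., 2012; Vanegas et al., 2022; Fryzlewicz, 2024) tolerate heavy tails, but each uses a fixed score and does not aim for the constant in (1). Li and Yu (2021) give minimax rates for the different problem of adversarial contamination.

Several of our ingredients are classical. Adaptation to an unknown density goes back to Stein (1956) and Stone (1975), where it concerns small shifts. The supremum in (1) is the trade-off between error exponents of Hoeffding (1965), and tests that use a training sample appear in Gutman (1989). For known $F$ and fixed $\Delta$, the constant in Theorem 2.4 is the one suggested by the law of Erdős and Rényi (1970). Our windows adapt the Bonferroni triplets of Jang and Walther (2024). We calibrate likelihood ratios by Markov's inequality, as do Wasserman et al. (2020), and our lower bound uses the tilting argument of Shannon et al. (1967).

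## 3 Detecting Changes with a Learnt Loss

### 3.1 Learning a Bounded Loss

Split the data into $4(\bar k+2)$ consecutive blocks of length $B=\lfloor n/\{4(\bar k+2)\}\rfloor$, ignoring any remainder. Most blocks contain no changepoint. Each block will supply its own loss functions, and the blocks will then vote.

Let $M=\lceil\log_2n\rceil$. We consider all cell widths $h$ and floors $\phi$ in $\{2^{-1},\ldots,2^{-M}\}$ for which
$$\zeta=27\sqrt{\frac{\log(n/\alpha)}{B\phi}}\le\frac12 .$$
For a given block let $\hat p_j$ be the proportion of its observations in the cell $[jh,(j+1)h)$, for $j\in\mathbb Z$. Define
$$g_j=\max(\hat p_j,\phi),\qquad \gamma(j)=-\log g_j,\qquad H=\{j:\hat p_j>\phi\}.$$
The loss $\gamma$ is bounded by $\log(1/\phi)$. If the histogram were replaced by a Gaussian density, it would be the biweight loss up to an affine transformation.

For $\lambda\in\{0,1/M,\ldots,1-1/M\}$ and a shift of $d\in\mathbb Z$ cells, we estimate $A_\lambda$ conservatively by
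$$\hat A_\lambda(d)=\sum_{j\in H\cup(H+d)}g_{j-d}^{1-\lambda}g_j^{\lambda}+\sum_{j\notin H}\hat p_j+3\zeta.\tag{2}$$
As $\phi|H|\le1$, Hölder's inequality shows that the first sum is at most $2$.

### 3.2 Comparing Two Stretches of Data

Let $S$ be a stretch of $l$ time-points. For $\theta\in\mathbb R$ put $j_t=\lfloor(Y_t-\theta)/h\rfloor$. Define $W_S(\theta)$ to be the larger of $0$ and
$$\max_{h,\phi,\lambda,d}\left[(1-\lambda)\sum_{t\in S}\{\gamma(j_t)-\gamma(j_t-d)\}-l\log\hat A_\lambda(d)-\log\frac{lM^3}{\phi}\right],\tag{3}$$
where $d$ ranges over the shifts for which $j_t-d\in H$ for some $t\in S$.

The sum in (3) is the reduction in cost from moving the stretch to a new level. Tempering it by $1-\lambda$ is what gives the optimal probability of a miss. The penalty $\log(1/\phi)$ is the largest loss that one observation can incur, and it pays for the search over all possible new levels.

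For stretches $S_1$ and $S_2$, of lengths $l_1$ and $l_2$, the block's statistic is
$$U=\inf_\theta\{W_{S_1}(\theta)+W_{S_2}(\theta)\}.$$

Errors in the learnt loss accumulate over long stretches, so we also use a second statistic. For an integer $2\le r\le\sqrt{l_1}$, cut the line into $r$ cells at the empirical quantiles, of orders $1/r,\ldots,(r-1)/r$, of the first $\lfloor l_1/r\rfloor$ observations in $S_1$. Let $\hat\pi_1$ be the cell frequencies of the remaining $n_1$ observations in $S_1$, and $\hat\pi_2$ those of the $n_2=l_2$ observations in $S_2$. Put
$$G_r=\min_\pi\{n_1\mathrm{KL}(\hat\pi_1\|\pi)+n_2\mathrm{KL}(\hat\pi_2\|\pi)\},\qquad V=\max_r\{(1-1/r)G_r-2r\log r\}.$$
A maximum over an empty set is $-\infty$.

### 3.3 Searching over Scales

For each $i\ge0$ with $2^i\le n$, let
$$q_i=\lceil\log(en/2^i)\rceil,\qquad s_i=\lceil2^i/q_i\rceil,\qquad\beta_i=\log\frac{900\,q_i^7\,n}{\alpha2^i}.$$
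A *window* of scale $i$ is a pair of stretches $S_1=(t-l_1,t]$ and $S_2=[t+s_i,t+s_i+l_2)$ within $\{1,\ldots,n\}$. Here $t$ is a multiple of $s_i$, and $l_1$ and $l_2$ belong to $\{\lfloor2^i(1+1/q_i)^j\rfloor:j\ge0\}$. Its *span* is the smallest interval that contains both stretches.

We report the span if either of the following holds:

1. The span has length at most $B$, and at least half of the blocks give $U\ge\beta_i$.
2. $V\ge\beta_i$.

## 4 Computational Cost

The procedure needs polynomially many operations on real numbers. The only step for which this is not immediate is the infimum over $\theta$.

The function $W_S$ is piecewise constant, with $O(nl)$ breaks in each unit interval. Suppose no $j_t$ lies in $H+H-H$. Then each $\gamma(j_t)$ equals $\log(1/\phi)$, and $H$ and $H+d$ are disjoint for each allowed $d$. The bracket in (3), maximised over $d$, then depends on $\theta$ only through its fractional part. So it is enough to search the polynomially many unit intervals on which this fails for some $(h,\phi)$, and one further unit interval.

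The degree of the polynomial is high, and we do not claim that this implementation competes in speed with the algorithm of Fearnhead and Rigaill (2019).

## 5 Results for Specific Noise Distributions

For standard Gaussian noise $R_\lambda(\delta)=\lambda(1-\lambda)\delta^2/2$, and the boundary $\rho=1$ becomes
$$|\Delta|\sqrt{\frac{L_1L_2}{L_1+L_2}}=\sqrt{2\log(n/L)}+\sqrt{2\log m}.$$
This is the condition of Jang and Walther (2024). Theorem 2.2 shows that it is attained by a procedure that stays valid under all IID noise. For other noise the same formula holds to first order as $\Delta\to0$, with $|\Delta|\sqrt I$ in place of $|\Delta|$. For larger jumps we need (1).

The table gives the length in Theorem 2.4 for three standard densities. In each case (B) is easily checked from the formula for $D$.

| Noise | $D(\Delta)$ | Critical length for large $\lvert\Delta\rvert$ |
|---|---|---|
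| Gaussian | $\Delta^2/2$ | $2\log n/\Delta^2$ |
| Laplace | $\lvert\Delta\rvert+e^{-\lvert\Delta\rvert}-1$ | $\log n/\lvert\Delta\rvert$ |
| Cauchy | $\log(1+\Delta^2/4)$ | $\log n/(2\log\lvert\Delta\rvert)$ |

For example, with Cauchy noise and $\Delta=n^{1/9}$, no method detects a segment of four observations and ours detects a segment of six.

The factor $2$ in the last row reflects an argument of Fearnhead and Rigaill (2019), that extreme observations are better evidence of a change when they agree with one another. A Cauchy variable exceeds $\Delta$ with probability of order $1/\Delta$, but it lies near $\Delta$ with probability of order $1/\Delta^2$.

## 6 Discussion

We have shown that, for IID noise, robustness and first-order optimal detection are compatible. The bounded loss of Fearnhead and Rigaill (2019) has the right form, provided its shape is learnt and its bound can adapt to the segment being tested.

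There are limits to these results. Theorem 2.1 is uniform over $F$, but the results on power are for each fixed $F$. They are asymptotic, and we have not studied performance at moderate sample sizes. The lower bounds are worst-case over the surrounding signal. We also do not claim that the disjointness condition in Corollary 2.3 is necessary for counting the changes.

Independence matters. A burst of dependent outliers with similar values will be reported as a segment once it reaches the length in Theorem 2.4. Finding and attaining the boundary when such bursts are part of the noise remains open.

## Appendix A: Proof of Theorem 2.2

We begin with some basic facts. Unnumbered constants $c$ are positive and can change between uses. Inequalities in asymptotic arguments are for large $n$. When we split into cases, we do so by passing to subsequences.

Write $w(\lambda)=\lambda x+(1-\lambda)v$, which lies in $[\epsilon x,2x]$. By Hölder's inequality $\Psi_\theta$ is non-negative and concave, or else identically infinite. For $0<\eta\le1/4$ and $\lambda'=\eta+(1-2\eta)\lambda$ we therefore have $\Psi_\theta(\lambda')\ge(1-2\eta)\Psi_\theta(\lambda)$. Also $w(\lambda')\le(1+\eta/\epsilon)w(\lambda)$. So, for $\eta<\epsilon/3$,
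$$\sup_{\eta\le\lambda\le1-\eta}\frac{\Psi_\theta(\lambda)}{w(\lambda)}\ge\Big(1-\frac{3\eta}{\epsilon}\Big)\sup_{0<\lambda<1}\frac{\Psi_\theta(\lambda)}{w(\lambda)}.\tag{4}$$
By concavity again, rounding $\lambda\in[\eta,1-\eta]$ to a multiple of $1/M$ loses at most a factor $1-O(1/M)$, uniformly in $\theta$.

Under (A), $\sqrt f$ is absolutely continuous and its derivative has squared $L^2$ norm $I/4$. The Cauchy–Schwarz inequality gives
$$|\sqrt{f(z)}-\sqrt{f(z')}|\le\tfrac12\sqrt{I|z-z'|},\qquad\int|f'|\le\sqrt I.\tag{5}$$
In particular $f$ is bounded and uniformly continuous.

We use the following result of Agrawal (2020). If $\hat\pi$ is the vector of frequencies from $N$ IID draws from a distribution $\pi$ on $r$ cells, then
$$\mathrm E\exp\{sN\,\mathrm{KL}(\hat\pi\|\pi)\}\le(1-s)^{-(r-1)},\qquad0\le s<1.\tag{6}$$

We need four lemmas, which are proved at the end of this appendix. Call a block *clean* if $\mu$ is constant on it, and then let $p_j=\mathrm E\hat p_j$. Call a clean block *accurate* if $|\hat p_j-p_j|\le\zeta g_j$ for all $j$ and all allowed $(h,\phi)$.

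**Lemma A.1** *For any $F$, all clean blocks are accurate with probability at least $1-\alpha/(2n^3)$.*

In the other lemmas we make the assumptions common to both parts of Theorem 2.2, and $\eta\in(0,1/4]$ is fixed.

**Lemma A.2** *(a) As $\delta\to0$, $R_\lambda(\delta)\sim\lambda(1-\lambda)I\delta^2/2$ uniformly for $\lambda\in[\eta,1-\eta]$. For all $\delta$ and $\delta'$,*
$$R_{1/2}(\delta)\ge c\min(\delta^2,1),\qquad|A_\lambda(\delta)-A_\lambda(\delta')|\le(\sqrt I|\delta-\delta'|)^\lambda.$$
*(b) Let $\rho_a=\sup_\lambda L_2R_\lambda(\Delta)/w(\lambda)$, which is at least $\rho$. If $L_1\ge L_2e^{cx}$ and $\rho$ is bounded, then $\rho=\rho_a-o(1)$. The same holds with the two sides exchanged.*

The next lemma compares the learnt loss with a truncated log-density. Fix $0<\nu<\epsilon/4$ and let $u$ be the largest power of $2$ not exceeding $n^{-\nu}$. Put $h=u^2$, $\phi=u^3$ and $f_u=\max(f,u)$. If $\bar k\le n^{1-\epsilon}$ then $B\ge cn^\epsilon$, so $\zeta=O(\sqrt u)$ and this $(h,\phi)$ is allowed.

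The level of a clean block only translates $\theta$ and the grid of cells. None of our bounds depends on the position of the grid, so in arguments about power we take this level to be $0$.

**Lemma A.3** *Let $\bar k\le n^{1-\epsilon}$. There is $c_1\in(0,1/2)$ such that the following hold uniformly over accurate blocks.*

*(a) If $|z-jh|\le3h$ then $g_j=hf_u(z)\{1+O(\sqrt u)\}$. Also $\Pr\{f(Z_1)\le2u\}\le u^{c_1}$.*

*(b) If $\lambda\in[\eta,1-\eta]$ and $|dh-\delta|\le h$, then both $\hat A_\lambda(d)$ and $\mathrm E[\{f_u(Z_1+\delta)/f_u(Z_1)\}^\lambda]$ are at most $A_\lambda(\delta)+u^{c_1}$.*

The last lemma is used for the lower bound.

**Lemma A.4** *Let $P_1$ be the joint density of $L_1$ observations at level $a$ followed by $L_2$ at level $b$, and let $P_0$ be the density when all are at level $\theta$. If $\Psi_\theta\le(1-\epsilon/2)w$ on $(0,1)$ and $x'=x+o(x)$, then*
$$\omega=\int\min(e^{x'}P_0,e^vP_1)\to\infty.$$

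**Proof of Theorem 2.2**

Parts 1 and 2 prove (i) for short and long stretches respectively, and Part 3 proves (ii).

We first choose a window. Take $i$ with $2^{i+1}\le L<2^{i+2}$, so that $q_i=x+O(1)$ and $\beta:=\beta_i=x+O(\log x)$. Let $t=s_i\lfloor\tau/s_i\rfloor$, so that $t\le\tau<t+s_i$. Take the longest allowed stretches inside $(\tau-L_1,\tau+L_2]$. The gap between them removes fewer than $2^i/q_i$ points from each side. Rounding an available length $L'\ge2^i$ down to an allowed length removes fewer than $(L'+1)/q_i$. Hence $S_1$ has level $a$, $S_2$ has level $b$, and
$$l_1\ge(1-3/q_i)L_1,\qquad l_2\ge(1-3/q_i)L_2.\tag{7}$$
It is enough to show that the span of this window is reported. Set $\eta=\epsilon^2/50$, $\nu=\epsilon^2/200$ and $c_0=c_1\nu/5$.

**Part 1**

Suppose $L\le n^{c_0}$. By Lemma A.2(b), cutting the longer of $L_1$ and $L_2$ to at most $\lceil Ln^{c_0}\rceil$ leaves $\rho\ge1+\epsilon-o(1)$. We do this before choosing the window. The span then has length at most $3n^{2c_0}$, which is less than both $B$ and $u^{-c_1/2}$. As $x\ge(\log n)/2$,
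$$\log(1/u)\le\epsilon^2x/100+O(1).\tag{8}$$

Condition on an accurate block that does not meet the span. For $\theta\in h\mathbb Z$ define
$$\Lambda_\theta=\sum_{t\in S_1\cup S_2}\log\frac{f_u(Z_t)}{f_u(Y_t-\theta)},$$
$$\tilde\Psi_\theta(\lambda)=-l_1\log\{A_\lambda(a-\theta)+u^{c_1}\}-l_2\log\{A_\lambda(b-\theta)+u^{c_1}\}.$$
Lemma A.3(b) gives $\mathrm Ee^{-\lambda\Lambda_\theta}\le e^{-\tilde\Psi_\theta(\lambda)}$ for $\lambda\in[\eta,1-\eta]$.

Consider either term of $\tilde\Psi_\theta$. If its $A_\lambda$ is at least $u^{c_1/2}$, then including $u^{c_1}$ lowers the term by at most $1$. Otherwise the term exceeds $5\log n$, because $l_1,l_2\to\infty$. Now use (4) with $2\eta$ in place of $\eta$, together with (7) and $w\le2\log n$. For each $\theta$ we obtain a multiple $\lambda_\theta\in[\eta,1-\eta]$ of $1/M$ with
$$\tilde\Psi_\theta(\lambda_\theta)\ge(1+\epsilon/2)w(\lambda_\theta).\tag{9}$$

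By Lemma A.3(a), outside an event of probability $o(n^{-2})$ each stretch contains a $t$ with $f(Z_t)>2u$. Suppose this holds, and take any $\theta'\in[\theta,\theta+h)$. In (3) use $\lambda_\theta$, with $d=\lfloor(a-\theta)/h\rfloor$ for $S_1$ and $d=\lfloor(b-\theta)/h\rfloor$ for $S_2$. We have
$$|j_th-(Y_t-\theta)|\le2h,\qquad|(j_t-d)h-Z_t|\le3h.$$
So Lemma A.3(a) shows that these shifts are allowed. It also shows that each summand in (3) is within $O(\sqrt u)$ of the corresponding summand of $\Lambda_\theta$. Bounding $\hat A$ by Lemma A.3(b), we get
$$W_{S_1}(\theta')+W_{S_2}(\theta')\ge(1-\lambda_\theta)\Lambda_\theta+\tilde\Psi_\theta(\lambda_\theta)-7\log(1/u).$$
Thus $U<\beta$ implies that, for some $\theta\in h\mathbb Z$,
$$\Lambda_\theta<T_\theta:=\frac{\beta+7\log(1/u)-\tilde\Psi_\theta(\lambda_\theta)}{1-\lambda_\theta}.\tag{10}$$

Each summand of $\Lambda_\theta$ has absolute value at most $K_u=2\log(1/u)$. Markov's inequality, (8) and (9) give, uniformly in $\theta$,
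$$\Pr(\Lambda_\theta<T_\theta+2K_u)\le\exp\left\{2K_u-\frac{\tilde\Psi_\theta(\lambda_\theta)-\lambda_\theta\beta-7\log(1/u)}{1-\lambda_\theta}\right\}\le e^{-v-\epsilon^2x/3}=:p^*.$$

We need to extend this bound to the infinitely many values of $\theta$. Say that $t$ *touches* $\theta$ if $f(Y_t-\theta)>u$. By (5), $f\ge u/2$ on an interval of length $h$ starting at any such $Y_t-\theta$. So each $t$ touches at most $2/(uh)$ points of $h\mathbb Z$. Removing the $t$th summand changes $\Lambda_\theta$ by at most $K_u$ and leaves a variable independent of $Y_t$. Hence
$$\Pr(t\text{ touches }\theta,\ \Lambda_\theta<T_\theta)\le p^*\Pr(t\text{ touches }\theta).$$
Summing over $t$ and $\theta$, the probability that (10) holds at a touched $\theta$ is at most $2(l_1+l_2)u^{-3}p^*$.

At an untouched $\theta$, $\Lambda_\theta$ equals $\Lambda^*=\sum_t\log\{f_u(Z_t)/u\}$. Moreover $\Lambda^*\ge\Lambda_\theta$ for every $\theta$. The events $\{\Lambda^*<T_\theta\}$ are nested and each has probability at most $p^*$, so their union does too.

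By (8), the total is $\Pr(U<\beta)\le u^{-4}p^*+o(n^{-2})=o(e^{-v})$.

At most $\bar k+2$ blocks, a quarter of the total, are not clean or meet the span. So if the span is not reported, at least a quarter of all the blocks are clean, avoid the span and give $U<\beta$. By Markov's inequality and Lemma A.1 this has probability $o(e^{-v})$.

**Part 2**

Suppose $L>n^{c_0}$, so that $L/x\to\infty$. We use $G_r$ for a large fixed $r\ge3$. Let $\pi_1$ and $\pi_2$ be the cell probabilities at levels $a$ and $b$. By the Dvoretzky–Kiefer–Wolfowitz inequality, every entry of $\pi_1$ lies in $[1/(2r),2/r]$, except with probability $2e^{-cL}=o(e^{-v})$. Condition on cells with this property. By (6) with $s=1-1/r$,
$$n_1\mathrm{KL}(\hat\pi_1\|\pi_1)+n_2\mathrm{KL}(\hat\pi_2\|\pi_2)\le(1+2/r)v,\tag{11}$$
except with probability $o(e^{-v})$. Assume (11). Then $\hat\pi_1-\pi_1$ and $\hat\pi_2-\pi_2$ tend to $0$.

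First let $|\Delta|$ be bounded away from $0$. Then so is $\sup_z|F(z)-F(z-\Delta)|$, and restricting $z$ to the cut points loses at most $2/r$. For large $r$, therefore, $\pi_1-\pi_2$ is bounded away from $0$. Pinsker's inequality gives $G_r\ge cL$, and so $V\ge\beta$.

Now let $\Delta\to0$, and put
$$J=\frac{I\Delta^2}{2}\,\frac{L_1L_2}{L_1+L_2}.$$
At $\theta=(L_1a+L_2b)/(L_1+L_2)$, Lemma A.2(a) gives $\Psi_\theta(\lambda)\sim\lambda(1-\lambda)J$ on $[\eta,1-\eta]$. Since $x/(1-\lambda)+v/\lambda\ge(\sqrt x+\sqrt v)^2$, (4) gives
$$J\ge(1+\epsilon/2)(\sqrt x+\sqrt v)^2.\tag{12}$$

Write $\|e\|^2=\sum_je_j^2/\pi_{1j}$. The vectors $\pi_2$, $\hat\pi_1$, $\hat\pi_2$ and the pooled frequencies are all within $o(1)$ of $\pi_1$. So the divergence between any two of these five vectors is $1/2+o(1)$ times their squared distance. With $\bar n=n_1n_2/(n_1+n_2)$ we get $G_r\sim\bar n\|\hat\pi_1-\hat\pi_2\|^2/2$. For any vectors $e_1$ and $e_2$,
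$$\bar n\|e_1-e_2\|^2\le n_1\|e_1\|^2+n_2\|e_2\|^2.$$
Applying this to $\hat\pi_1-\pi_1$ and $\hat\pi_2-\pi_2$, and using (11), gives
$$\sqrt{G_r}\ge\{1-o(1)\}\sqrt{\bar n/2}\,\|\pi_1-\pi_2\|-\{1+o(1)\}\sqrt{(1+2/r)v}.\tag{13}$$

By uniform continuity of $f$, we have $\|\pi_1-\pi_2\|^2=\Delta^2\{I_r+o(1)\}$. Here $I_r$ is the second moment of the conditional expectation of $(f'/f)(Z_1)$ given the cell containing $a+Z_1$. In terms of the uniform variable $F(Z_1)$, the cells are intervals of length at most $2/r$. Continuous functions are dense in $L^2[0,1]$, so $I_r\to I$ as $r\to\infty$, uniformly over such partitions.

Also $\bar n\ge\{1-1/r-o(1)\}L_1L_2/(L_1+L_2)$, by (7). For a large enough fixed $r$, (12) and (13) now give $(1-1/r)G_r\ge(1+\epsilon/4)x$. Hence $V\ge\beta$, which completes the proof of (i).

**Part 3**

Suppose $\rho\le1-\epsilon$. Reversing time if necessary, let $L_1\ge L_2$. Take $m$ disjoint regions of length $\lfloor n/m\rfloor$. We place $N$ disjoint slots in each, in one of two ways.

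- If $\log(L_1/L_2)=o(x)$, choose $\theta$ with $\Psi_\theta\le(1-\epsilon/2)w$. Fill each region with slots of length $L_1+L_2$. An active slot has $L_1$ points at level $a$ followed by $L_2$ at level $b$.
- If $\log(L_1/L_2)\ge cx$, then by Lemma A.2(b) the same inequality holds for $\theta=a$. Skip the first $L_1$ points of each region and fill the rest with slots of length $L_2$. An active slot has level $b$.

The signal equals $\theta$ outside active slots. In both cases $x':=\log(mN)=x+o(x)$, and each active slot creates at most three changepoints, one of them of the given type. Lemma A.4 applies to the densities $P_1$ and $P_0$ of an active and an inactive slot. In the second case this is because the first $L_1$ observations in the lemma integrate out.

Make each region active independently with probability $1/2$. In each active region, activate one slot chosen uniformly. Suppose a procedure finds the changepoint of the given type at every active slot and reports nothing spurious. Then the active regions are exactly those that contain a reported interval, so the procedure classifies all $m$ regions correctly.

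Let $X_1,\ldots,X_N$ be the likelihood ratios $P_1/P_0$ for the slots of one region. If the region is inactive they are independent, and $\min(1,X_j/N)$ has mean $\omega/(mN)$. The Bayes error for the region is
$$\frac12\mathrm E_0\min\Big(1,\frac1N\sum_jX_j\Big)\ge\frac12\mathrm E_0\Big[1-\prod_j\{1-\min(1,X_j/N)\}\Big]\ge\frac12(1-e^{-\omega/m}).$$
The regions are independent. So the probability of classifying them all correctly is at most $\exp\{-m(1-e^{-\omega/m})/2\}$, which tends to $0$ as $m,\omega\to\infty$. This bounds an average over signals, and hence holds for at least one signal. $\square$

It remains to prove the lemmas.

**Proof of Lemma A.1.** We may assume $B\ge1$, so $n\ge8$. Let $s^2=8\log(n/\alpha)/B$. Consider a fixed set with probability $p$ and frequency $\hat p$ in a clean block. Chernoff's bound, and the fact that Kullback–Leibler divergence dominates squared Hellinger distance, give
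$$\Pr(|\sqrt{\hat p}-\sqrt p|>s)\le2e^{-Bs^2}.$$

For each $h$, merge the cells with $p_j<s^2$ into groups of probability less than $2s^2$, with at most one group having probability below $s^2$. The groups and the remaining cells number at most $s^{-2}+1\le n$. A union bound over these sets, the widths and the blocks gives a failure probability of at most $2n^3(\alpha/n)^8\le\alpha/(2n^3)$.

Outside this event every cell satisfies $|\sqrt{\hat p_j}-\sqrt{p_j}|\le3s\le\zeta\sqrt\phi/3$. Hence $|\hat p_j-p_j|\le3s(2\sqrt{\hat p_j}+3s)\le\zeta g_j$. $\square$

**Proof of Lemma A.2.** (a) For $p,q\ge0$, the quantity $(1-\lambda)p+\lambda q-p^{1-\lambda}q^\lambda$ is non-negative and concave in $\lambda$. It is therefore at most twice its value at $1/2$, which gives the bound $(\sqrt p-\sqrt q)^2$. Its ratio to this bound tends to $2\lambda(1-\lambda)$ as $p/q\to1$. With $p=f(z-\delta)$ and $q=f(z)$ it integrates to $1-A_\lambda(\delta)$.

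As $\delta\to0$, the function $\delta^{-2}\{\sqrt{f(\cdot-\delta)}-\sqrt f\}^2$ converges in $L^1$ to $\{(\sqrt f)'\}^2$. This limit vanishes almost everywhere on $\{f=0\}$. Dominated convergence gives the expansion for each $\lambda$, and concavity in $\lambda$ makes it locally uniform.

Next, by Hölder's inequality,
$$|A_\lambda(\delta)-A_\lambda(\delta')|\le\int f(z)^{1-\lambda}|f(z+\delta)-f(z+\delta')|^\lambda dz\le\Big(|\delta-\delta'|\int|f'|\Big)^\lambda,$$
and we apply (5). Finally, $A_{1/2}$ is continuous, is less than $1$ for $\delta\ne0$, and tends to $0$ as $|\delta|\to\infty$. With the expansion, this gives the lower bound on $R_{1/2}$.

(b) Choose $\theta$ within $o(1)$ of attaining the infimum in (1). Then $\Psi_\theta=O(x)$, so $(a-\theta)^2=O(x/L_1)$ by (a). We claim that, uniformly on $[\eta,1-\eta]$,
$$L_2R_\lambda(b-a)\le L_2R_\lambda(b-\theta)+o(x).$$

If $L_2/x\to\infty$, then $(b-\theta)^2=O(x/L_2)\to0$ and $L_2(a-\theta)^2=o(x)$. The claim follows from the expansion in (a).

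If $L_2=O(x)$, then $A_\lambda(b-\theta)\ge e^{-O(x/L_2)}=e^{-o(x)}$, while $|A_\lambda(b-a)-A_\lambda(b-\theta)|\le e^{-cx}$ by (a). The claim follows again.

Now (4) gives $(1-3\eta/\epsilon)\rho_a\le\rho+o(1)$, and $\eta$ can be taken arbitrarily small. $\square$

**Proof of Lemma A.3.** Let $\chi=\int\min(f,u)$. Splitting the integral at $|z|=u^{-1/(1+\kappa)}$ shows that $\chi=O(u^{\kappa/(1+\kappa)})$. We may take any $c_1<\eta\kappa/(1+\kappa)$.

(a) By (5), $\sqrt f$ varies by $O(u)$ over any interval of length $4h$. So $f_u$ varies there by a factor $1+O(\sqrt u)$. By the mean value theorem, $\max(p_j,\phi)=hf_u(z^*)$ for some $z^*$ in cell $j$. Accuracy gives $|g_j-\max(p_j,\phi)|\le\zeta g_j$, and the first claim follows. The second holds because $\Pr\{f(Z_1)\le2u\}\le2\chi$.

(b) Using $f_u^\lambda\le f^\lambda+u^\lambda$ and then Jensen's inequality,
$$\int f(z)\Big\{\frac{f_u(z+\delta)}{f_u(z)}\Big\}^\lambda dz\le A_\lambda(\delta)+\int f\,(u/f_u)^\lambda\le A_\lambda(\delta)+\chi^\lambda.$$

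We now bound $\hat A$. If $j\notin H$ then $p_j\le3\phi/2$, so $f\le2u$ on the cell by (5). Therefore $\sum_{j\notin H}p_j\le2\chi$, and by accuracy on $H$ the second sum in (2) is at most $2\chi+\zeta$.

If $j\in H$ then $p_j\ge\phi/2$, so $f\ge u/4$ on the cell. Therefore the union $\mathcal C$ of the cells in $H\cup(H+d)$ has length at most $8\chi/u$. By (a), the first sum in (2) is $1+O(\sqrt u)$ times
$$\int_{\mathcal C}f_u(z-\delta)^{1-\lambda}f_u(z)^\lambda dz\le A_\lambda(\delta)+(8\chi)^\lambda+(8\chi)^{1-\lambda}+8\chi.$$
Here we have bounded each power of $f_u$ as before and applied Hölder's inequality to the cross terms. All the error terms are $o(u^{c_1})$. $\square$

**Proof of Lemma A.4.** Let $\Phi(\lambda)=\lambda x'+(1-\lambda)v-\Psi_\theta(\lambda)$. This function is smooth and convex on $(0,1)$, and $\epsilon^2x/3\le\Phi\le3x$. In this proof take $\eta=\epsilon^2/72$, and let $\lambda$ minimise $\Phi$ on $[\eta,1-\eta]$.

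Let $Q$ be the product density proportional to $P_0^\lambda P_1^{1-\lambda}$, and put $X=x'-v+\log(P_0/P_1)$. Then $\mathrm E_QX=\Phi'(\lambda)$ and
$$\omega=e^{\Phi(\lambda)}\,\mathrm E_Q\exp\{-\lambda X_+-(1-\lambda)X_-\}.$$
By Jensen's inequality,
$$\log\omega\ge\Phi(\lambda)-\lambda\Phi'(\lambda)_+-(1-\lambda)\Phi'(\lambda)_--\sqrt{\mathrm{Var}_QX}.$$
If $\Phi'(\lambda)>0$ then $\lambda=\eta$, and convexity gives $\Phi'(\eta)\le3x/(1/2-\eta)\le12x$. The other sign is symmetric. So the two derivative terms total at most $12\eta x=\epsilon^2x/6$.

To bound the variance, let $\ell$ be one observation's contribution to $\log(P_0/P_1)$, and let $R$ be its contribution to $\Psi_\theta(\lambda)$. Then
$$\mathrm E_Qe^{\pm\eta\ell/2}=A_{\lambda\pm\eta/2}/A_\lambda\le e^R.$$
Put $s^2=\mathrm E_Q(\eta\ell/2)^2$. As $z\mapsto\cosh\sqrt z$ is convex, $\cosh s\le e^R$. Comparing derivatives shows that $\log\cosh s\ge\sqrt{1+s^2}-1$, and so $s^2\le2R+R^2$. Summing over the observations,
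$$\mathrm{Var}_QX\le4\eta^{-2}\{2\Psi_\theta(\lambda)+\Psi_\theta(\lambda)^2/L\}=o(x^2).$$
Thus $\log\omega\ge\epsilon^2x/6-o(x)$. $\square$

## Appendix B: Remaining Proofs from Section 2

**Proof of Theorem 2.1.** Take a window of scale $i$ with $\mu$ constant on its span. Condition on the cut points, and bound $G_r$ by taking $\pi$ to be the true cell probabilities. Then (6) gives $\mathrm Ee^V\le\sum_{r\ge2}r^{-2}<1$. So $\Pr(V\ge\beta_i)\le e^{-\beta_i}$.

Now suppose the span has length at most $B$, and condition on an accurate block that does not meet it. Let $\theta_0$ be the level of the span minus the level of the block. At $\theta_0$ the $j_t$ are IID with probabilities $p_j$. Put
$$X_t(d)=\frac{(g_{j_t-d}/g_{j_t})^{1-\lambda}}{\hat A_\lambda(d)}.$$
The numerator is $1$ unless $j_t\in H\cup(H+d)$. Accuracy gives $p_j\le(1+\zeta)g_j$ and $\sum_{j\notin H}p_j\le\sum_{j\notin H}\hat p_j+\zeta$. Since the first sum in (2) is at most $2$, it follows that $\mathrm EX_t(d)\le1$ for every fixed $d$.

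Each allowed shift has the form $j_{t'}-j$ with $t'\in S$ and $j\in H$. Therefore
$$e^{W_S(\theta_0)}\le1+\sum_{h,\phi,\lambda}\frac{\phi}{lM^3}\sum_{t'\in S}\sum_{j\in H}\prod_{t\in S}X_t(j_{t'}-j).$$
Given $j_{t'}$, the factors with $t\ne t'$ are independent with means at most $1$. For the remaining factor, note that $\hat A_\lambda(d)\ge\phi^\lambda\sum_{j\in H}g_j^{1-\lambda}$ for every $d$, and that $g_{j_{t'}}\ge\phi$. These give
$$\sum_{j\in H}X_{t'}(j_{t'}-j)\le1/\phi.$$
Hence $\mathrm Ee^{W_S(\theta_0)}\le2$. The two stretches are independent, so the block gives $U\ge\beta_i$ with probability at most $4e^{-\beta_i}$.

Suppose all clean blocks are accurate and half of the blocks give $U\ge\beta_i$. Then at least a quarter of all blocks are accurate, avoid the span and give $U\ge\beta_i$. By Markov's inequality this has probability at most $16e^{-\beta_i}$.

At scale $i$ there are at most $nq_i/2^i$ values of $t$ and at most $3q_i^2$ values of each length. Using Lemma A.1, the probability of any spurious interval is at most
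$$\frac\alpha2+\sum_i\frac{9q_i^5n}{2^i}\,17e^{-\beta_i}=\frac\alpha2+0.17\,\alpha\sum_iq_i^{-2}\le\alpha,$$
because $\sum_iq_i^{-2}\le1+1/\log2$. $\square$

**Proof of Corollary 2.3.** Apply Theorem 2.2(i) to the changepoint that, for each $n$, has the largest ratio of failure probability to $e^{-v_j}$. This shows that the failure probabilities sum to $o(1)$. If every changepoint is found, there are at least as many disjoint reported intervals as changepoints. If no interval is spurious there cannot be more. $\square$

**Proof of Theorem 2.4.** It is enough to treat the cases where $\Delta$ is bounded and where $|\Delta|\to\infty$.

As $\lambda\downarrow0$, $R_\lambda(\delta)/\lambda$ increases to $D(\delta)$ (van Erven and Harremoës, 2014). In particular $D\ge2R_{1/2}$, so $D(\delta)\to\infty$ as $|\delta|\to\infty$. By (B) and Lemma A.2(a), the ratio $R_\lambda(\delta)/\{\lambda D(\delta)\}$ is continuous in $\delta$ if we give it the value $1-\lambda$ at $0$. Dini's theorem then shows that, for any $\xi>0$ and any bounded set of $\delta$, there is a fixed $\lambda$ with
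$$R_\lambda(\delta)\ge(1-\xi)\lambda D(\delta)\quad\text{on that set.}\tag{14}$$

*Part (i), bounded $\Delta$.* Here $L\to\infty$. Take $\xi$ small, and then $v=\epsilon'x$ with $\epsilon'$ small compared with $\lambda\epsilon$. By (14), $\rho_a\ge1+\epsilon/2$. As $L_1\ge Le^{x/2}$, Lemma A.2(b) gives $\rho\ge1+\epsilon/3$. Now apply Theorem 2.2(i) with $\epsilon'$ in place of $\epsilon$.

*Part (i), $|\Delta|\to\infty$.* Write $D=D(\Delta)$ and $L'=\min\{L,\lceil2\log n/D\rceil+2\}$. Then $3\le L'=o(\log n)$, and
$$(L'-1)D\ge\{1+\epsilon-o(1)\}\log n.$$
Choose a window as in Appendix A for the lengths $\lceil\log^2n\rceil$ and $L'$. By (7), $l_1\sim\log^2n$ and $l_2=L'$, and we have $\beta\sim\log n$. By the voting argument at the end of Part 1, it is enough to show that $\Pr(U\ge\beta)\to1$, uniformly over accurate blocks that avoid the span.

For $|\theta-a|\ge1$, Lemma A.2(a) gives $l_1R_{1/2}(a-\theta)\ge c\log^2n$. So (9) holds with $v=x$ using the stretch $S_1$ alone. The argument of Part 1, with $S_2$ omitted, shows that $W_{S_1}(\theta)\ge\beta$ for all such $\theta$, with probability tending to $1$.

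For $|\theta-a|<1$ we use $S_2$. Take $\lambda=0$, $h=1/2$, $d=\lfloor(b-\theta)/h\rfloor$, and a floor satisfying
$$K':=\log(1/\phi)=\frac{(1+\epsilon/2)\log n}{L'-1}+O(1).$$
This floor is allowed, since $L'\ge3$, $\epsilon<1$ and $B\ge cn^{3/4}$. We have $K'\to\infty$, $K'\le(1-\epsilon/5)D$ and $\hat A_0(d)\le5$.

Let $C_n\to\infty$ sufficiently slowly, and consider $t\in S_2$ with $|Z_t|\le C_n$. Cell $j_t$ lies within $C_n+2$ of $\Delta$. By (B) its probability is $e^{-\{1+o(1)\}D}<\phi/2$, so accuracy gives $\gamma(j_t)=K'$. Cell $j_t-d$ lies within $C_n+2$ of $0$. As $f>0$, its probability is $e^{-o(K')}$. So it belongs to $H$, and $\gamma(j_t-d)=o(K')$.

The other observations form a proportion $o_P(1)$ of $S_2$, and each contributes at least $-K'$ to the sum in (3). Since $L'K'=O(\log n)$, we obtain, uniformly over $|\theta-a|<1$,
$$W_{S_2}(\theta)\ge L'K'\{1-o_P(1)\}-L'\log5-K'-\log(L'M^3)=\{1+\epsilon/2-o_P(1)\}\log n.$$
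This exceeds $\beta$ with probability tending to $1$.

*Part (ii).* Let $\Lambda$ be the log-likelihood ratio for $L$ observations at level $b$ against level $a$. At level $b$ it has mean $J=LD(\Delta)\le(1-\epsilon)x$. We claim that $\mathrm E(J-\Lambda)_+=o(x)$.

For bounded $\Delta$, (14) gives $\mathrm E\exp[\lambda\{(1-\xi)J-\Lambda\}]\le1$. Hence $\mathrm E(J-\Lambda)_+\le\xi J+1/\lambda$, and $\xi$ is arbitrary.

For $|\Delta|\to\infty$, let $\ell$ be one summand of $\Lambda$. By (B), $\ell/D\to1$ in probability. Also $\mathrm E\ell_-\le\mathrm Ee^{-\ell}\le1$. So $\mathrm E(D-\ell)_+=o(D)$, and summing over the observations proves the claim.

As $\mathrm E(\Lambda-J)_+=\mathrm E(J-\Lambda)_+$, it follows that $\Pr\{\Lambda>(1-\epsilon/2)x\}\to0$ at level $b$.

Now place the segment uniformly at random in one of $N\sim n/(2L)$ disjoint slots in the second half of the series. The likelihood ratio against the constant signal is $N^{-1}\sum_je^{\Lambda_j}$. Delete the terms with $\Lambda_j>(1-\epsilon/2)x$. Under the constant signal, what remains has mean tending to $1$ and variance at most $e^{(1-\epsilon/2)x}/N\to0$. The deleted part has mean tending to $0$. So the likelihood ratio tends to $1$ in $L^1$, and the average power of any test is at most its size plus $o(1)$. $\square$
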